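\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{defn}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{thm}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\GG}{\mathbb G}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}

\title{Watching versus Ignoring the Neighbours: The value of information in a mean field harvesting game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the stochastic Faustmann game of Christensen, Neumann and Sohr with a price depending on the mean standing volume, each forest owner cuts at a fixed equilibrium threshold and ignores the other forests. We ask what an owner gains by watching them when there are only $N$ others, all following this rule, and the price responds to their current average volume. We assume independent ergodic diffusions with smooth coefficients, unimodal drift and exponentially integrable passage times, and a smooth price function with non-zero slope at the equilibrium. The long term average gain is then asymptotic to $C_*\log N/N$ with an explicit $C_*>0$. For an arbitrary flow of information about the others, we express the gain up to $o(\log N/N)$ through the best forecast of a half-order derivative of the price. A delay $N^{-\gamma}$, $\gamma\in[0,1]$, leaves the fraction $\gamma$ of the gain, and knowing all harvest dates in advance multiplies it by $\pi/2$.
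\end{abstract}

\section{Introduction}

Mean field games, going back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, replace a large population by a continuum. An equilibrium strategy then needs only the player's own state. In a finite population such a strategy is in general only an $\varepsilon$-Nash equilibrium, see \cite{CD}. For a discounted impulse control game, Basei, Cao and Guo \cite{BCG} obtain $\varepsilon=O(N^{-1/2})$. Approximate equilibria are constructed in \cite{CDF} for ergodic singular control and in \cite{CDD} for optimal stopping, and \cite{NZ} gives a stopping game in which the approximation fails.

Christensen, Neumann and Sohr \cite{CNS} introduced an explicitly solvable mean field game of impulse control for forest harvesting. They study two price mechanisms. In the first, the price depends on the long term harvesting rate. This model has been extended considerably by Helmes, Stockbridge and Zhu \cite{HSZ}. In the second, the price depends on the volume of wood standing in the other owners' forests. Both papers work with a continuum of owners.

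In this paper we consider the second mechanism in a finite market. There, with a decreasing price function, every harvest lowers the standing volume and raises the price at once. An owner who is about to cut would like his neighbours to cut first, and he can tell from their stands whether they are about to do so. What is it worth to him to look?

We let $N$ independent neighbours follow an equilibrium threshold $y$ and let one further owner deviate. Under the smoothness, shape and recurrence conditions of Assumption \ref{ass}, we prove that observing the neighbours' stands is worth
\[
\frac{\varphi'(z)^2\,\nu^2\,(y-y_0)^4}{\pi^2\,(\rho-p\,\mu(y))}\cdot\frac{\log N}{N}+o\Big(\frac{\log N}{N}\Big)
\]
per unit of time. Here $\mu$ is the drift, $\varphi$ the price function and $y_0$ the level after a harvest, while $z,p,\nu,\rho$ are the mean volume, price, harvest frequency and reward in equilibrium. This is the exact size of $\varepsilon$ for the mean field equilibrium. If $\varphi'(z)\neq0$, it exceeds by a logarithm the order $1/N$ suggested by price fluctuations of size $N^{-1/2}$ around a smooth optimum. The formula is a special case of a theorem for arbitrary information about the neighbours, which also gives the value of delayed observations, of advance knowledge of harvest dates and of perfect foresight. We are not aware of earlier results of this kind for the model. Exact equilibria of the finite game are not studied here.

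The logarithm has a simple heuristic explanation. If the owner waits for a small extra growth $\beta$, a neighbour at distance $d\gg\beta$ from the threshold cuts in the meantime with probability about $2\beta/(\pi d)$. The stationary density of $d$ vanishes linearly at $0$, so $1/d$ just fails to be square integrable. Square-root singularities in the linear response of diffusions with threshold and reset are known from neuron models \cite{BCFA} and from price setting games \cite{ALS}. Our task is to control all deviations in a random market, where the second order term of this response diverges.

Section \ref{sec:model} contains the model and the assumptions, and Section \ref{sec:prel} the basic estimates. Section \ref{sec:main} proves the general formula, using an expansion for a single rotation that is derived in Appendix \ref{app}. In Section \ref{sec:comp} we evaluate and compare the gains. Section \ref{sec:ex} treats logistic growth.

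\section{Model and Standing Assumptions}\label{sec:model}

\subsection{The Model}

An uncontrolled stand is a diffusion $dX_t=\mu(X_t)dt+\sigma(X_t)dW_t$ on $(0,\infty)$ with scale function $S$ and speed measure $M$, whose density is $m=2/(\sigma^2S')$. A harvest costs $K>0$ and resets the stand to $y_0>0$. We put
\[
H_b=\inf\{t:X_t\ge b\},\qquad \xi(x)=\int_{y_0}^xS'(v)M(0,v]\,dv .
\]
Under the assumptions below, $\E_xH_b=\xi(b)-\xi(x)$ for $x\le b$. Hence $\xi(X_t)-t$, stopped at $H_b$, is a uniformly integrable martingale. The threshold strategy $R(b)$, $b>y_0$, harvests whenever the stand reaches $b$. The controlled stand has the stationary density
\begin{equation}\label{eq:stat}
\frac{S(b)-S(x\vee y_0)}{\xi(b)}\,m(x),\qquad 0<x<b,
\end{equation}
see \cite[Section 7]{CNS}. Let $z(b)$ be its mean and let $\varphi$ be the price function. A level $y>y_0$ is an \emph{equilibrium threshold} if it maximizes $b\mapsto(\varphi(z(y))(b-y_0)-K)/\xi(b)$. Conditions for existence are given in \cite[Section 7]{CNS}, and there may be several such levels. We fix any one of them and write
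\[
z=z(y),\quad p=\varphi(z),\quad\Delta=y-y_0,\quad\nu=1/\xi(y),\quad\rho=\nu(p\Delta-K)>0 .
\]

The \emph{market} consists of $N$ independent stationary stands $(X^j_t)_{t\in\R}$ controlled by $R(y)$. They generate a $\sigma$-field $\cM$ and the price
\[
P_t=\varphi\Big(\frac1N\sum_{j=1}^NX^j_t\Big).
\]
A further owner has a stand that starts in $y_0$ and is driven by a Brownian motion $W$ independent of $\cM$. All filtrations are taken right-continuous and complete.

\begin{defn}
An information flow is a filtration $\GG=(\cG_t)_{t\ge0}$ with $\cG_t\subset\cM$. A $\GG$-admissible strategy is a sequence $R=(\tau_n)$ of stopping times of $(\cF^W_t\vee\cG_t)$, increasing to infinity, such that the controlled stand satisfies $X^R_{\tau_n-}\ge y_0$ on $\{\tau_n<\infty\}$. Its reward is
\[
J_N(R)=\liminf_{T\to\infty}\frac1T\,\E\sum_{n:\tau_n\le T}\big(P_{\tau_n}(X^R_{\tau_n-}-y_0)-K\big).
\]
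The gain from $\GG$ is $\varepsilon_N(\GG)=\sup_RJ_N(R)-J_N(R(y))$, with the supremum taken over all $\GG$-admissible strategies.
\end{defn}

An information flow may anticipate the market, but it never anticipates the owner's own noise.

\subsection{Assumptions}

The following conditions are in force throughout.

\begin{assumption}\label{ass}
\begin{enumerate}
\item $\mu\in C^1$, $\sigma\in C^2$, $\sigma>0$, and both are bounded near $0$. The process $X$ is positively recurrent and its stationary law has a finite mean.
\item For some $y_1>0$, $\mu$ is increasing on $(0,y_1]$ and decreasing on $[y_1,\infty)$.
\item For all $x<b$, $H_b$ has a finite exponential moment under $\Pro_x$.
\item $\varphi:[0,\infty)\to(0,\infty)$ is of class $C^2$.
\end{enumerate}
\end{assumption}

We require more regularity than \cite{CNS}. On the other hand, $0$ is an entrance boundary there. This gives $\sup_{x<b}\E_xH_b<\infty$ and hence condition 3, which also admits natural boundaries as in the logistic model.

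The loss from cutting at $x\ge y_0$ at the constant price $p$ is
\[
\lambda(x)=\rho\,\xi(x)-p(x-y_0)+K\ \ge0 .
\]

\begin{lemma}\label{lem:loss}
The only zero of $\lambda$ is $y$. Moreover, $y>y_1$ and
\[
\kappa:=\lambda''(y)=\frac{2(\rho-p\mu(y))}{\sigma^2(y)}>0 .
\]
\end{lemma}

\begin{proof}
We have $(1/S')'=\mu m$. So $1/S'$ has a finite limit at $0$, which vanishes since $S(0+)=-\infty$. Therefore $\lambda'(x)=S'(x)\int_0^x(\rho-p\mu)\,dM$. Let $x_*$ be a zero of $\lambda$. As $\lambda(y_0)=K$, the integral vanishes at $x_*$ and is negative at some smaller point. Hence there are $a<a'<x_*$ with $p\mu(a)>\rho>p\mu(a')$. It follows that $a'>y_1$ and that $p\mu<\rho$ on $[a',\infty)$. Thus $\lambda$ increases strictly to the right of each of its zeros, and all claims follow.
\end{proof}

\section{Preliminaries}\label{sec:prel}

Constants $c,C>0$ depend only on the model and on $y$, and $\|\cdot\|_k$ is the norm of $L^k(\Pro)$. We put
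\[
\alpha=\sqrt{\frac{\log N}N},\qquad d(x,b)=\int_x^b\frac{dv}{\sigma(v)},\qquad h_d(s)=\frac{d}{\sqrt{2\pi s^3}}\,e^{-d^2/(2s)} .
\]
The function $h_d$ is the density of the Brownian passage time over the distance $d$.

\begin{lemma}\label{lem:pass}
\begin{enumerate}[(i)]
\item For $x<b$, $H_b$ has a density $f_{x,b}$ under $\Pro_x$. Extended by zero, it lies in $C^\infty(\R)$. Both $f_{x,b}$ and $f_{x,b}'$ decay exponentially, and $(x,b)\mapsto f_{x,b}$ is continuous in $L^1$.
\item Uniformly for $x<b$ in a compact subinterval of $(0,\infty)$, with $d=d(x,b)$,
\[
\int_0^\infty|f_{x,b}-h_d|\le Cd,\qquad|f_{x,b}(s)-h_d(s)|\le C(1+d\,h_d(s))\quad(s\le2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $a>0$ to the left of the compact interval. In the coordinate $\int dv/\sigma(v)$ the process is a Brownian motion with a $C^1$ drift. Let $f^a$ and $h^a_d$ be the passage densities, with and without this drift, of the paths that reach $b$ before $a$. By Girsanov's theorem and It\^o's formula, such a path of duration $s$ has likelihood ratio $\exp(O(d+s))$. Hence
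\begin{equation}\label{eq:gir}
|f^a(s)-h^a_d(s)|\le C(d+s)h_d(s),\qquad s\le2 .
\end{equation}
The integrals $\int_0^\infty(h_d-h_d^a)$, $\int_0^2sh_d(s)ds$ and $\int_2^\infty h_d$ are $O(d)$. So the law of $H_b$ is within $Cd$ of $h_d$ in total variation.

For large $|t|$, split $[x,b]$ into $n=\lceil|t|^{1/2}\rceil$ pieces of equal $d$-length. The passage times over these pieces are independent, so
\[
|\E_xe^{itH_b}|\le\big(e^{-d|t|^{1/2}/n}+C/n\big)^n\le\big(e^{-d/2}+C/n\big)^n .
\]
Thus there is a smooth density with bounded derivatives. The tail function of $H_b$ decays exponentially, and by the Landau--Kolmogorov inequality on half-lines so do its first two derivatives. Locally in $(x,b)$, $f_{x,b}$ is the convolution of a fixed passage density with a weakly continuous family of laws, which gives $L^1$-continuity.

By the strong Markov property at the visit to $a$, the functions $f_{x,b}-f^a$ and $h_d-h_d^a$ are uniformly bounded. The last claim now follows from \eqref{eq:gir} and $sh_d(s)\le1$.
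\end{proof}

Moving one harvest moves all later ones. The next lemma accounts for this effect. Let $f=f_{y_0,y}$ and let $u=\sum_{n\ge1}f^{*n}$ be the renewal density.

\begin{lemma}\label{lem:corr}
The function $u$ is bounded, and $u-\nu$ and $u'$ are integrable on $(0,\infty)$. For bounded measurable $Q:[0,\infty)\to\R$, the function $A^Q_t=\int_0^\infty(u(s-t)-u(s))Q_s\,ds$ is Lipschitz continuous, with
\[
\dot A^Q_t=-\int_0^\infty u'(s)Q_{t+s}\,ds,\qquad\Big|A^Q_t+\nu\int_0^tQ_s\,ds\Big|\le C\sup|Q|,
\]
and
\begin{equation}\label{eq:corr}
A^Q_t=\int_0^\infty f(s)\big(Q_{t+s}+A^Q_{t+s}\big)ds .
\end{equation}
\end{lemma}

\begin{proof}
If the interarrival law has a density and an exponential moment, the renewal measure $U$ is the sum of a finite measure and a measure with density $\nu+O(e^{-ct})$, see \cite[Theorem VII.2.10]{Asm}. As $u=f*U$ and $u'=f'*U$, the claims on $u$ follow from Lemma \ref{lem:pass}(i). The rest follows from Fubini's theorem and $u=f+f*u$.
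\end{proof}

We turn to the market. Let $Y_t=\frac1N\sum_jX^j_t-z$, and let $F_t$ be $\varphi'(z)Y_t$ truncated at $\pm N^{-1/4}$. For $N^{-1/2}\le q\le1/2$ define
\[
\cD_t=\frac1{\sqrt{2\pi}}\int_{1/N}^1\frac{P_{t+s}-P_t}{s^{3/2}}\,ds,\qquad
G^q_t=\frac{\Delta}{\sigma(y)\sqrt{2\pi}}\int_{q^2}^1\frac{F_{t+s}-F_t}{s^{3/2}}\,ds .
\]
Up to a constant factor, $\cD_t$ is a truncated forward derivative of order $1/2$ of the price. Put $g(s)=\sqrt{2/\pi}\,((s\vee q^2)^{-1/2}-1)^+$, and let $T_1<T_2<\dots$ be the positive harvest dates of $X^1$. The contribution of this neighbour is
\begin{equation}\label{eq:Gamma}
\Gamma:=\frac1{\sqrt{2\pi}}\int_{q^2}^1\frac{X^1_s-X^1_0}{s^{3/2}}ds=\int_0^1g\,\mu(X^1)\,ds+I-\Delta\sum_{i\ge1}g(T_i),
\end{equation}
where $I=\int_0^1g\,\sigma(X^1)\,dW^1$. By stationarity, $\E\Gamma=0$. We write $\bar\sigma^2=\E\sigma^2(X_0^1)$ and $\omega(s)=\sup_{0\le t\le s}|F_t-F_0|$.

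\begin{lemma}\label{lem:market}
\begin{enumerate}[(i)]
\item $\|F_0\|_4\le C/\sqrt N$, and $\|\omega(s)\|_4\le C\sqrt{s/N}$ for $s\ge1/N$. Moreover, $\E\sup_{0\le t\le1}|P_t-p-F_t|\le C/N$.
\item $\|\Gamma-I+\Delta g(T_1)\|_4\le C$, $\|I\|_4^2\le C\log q^{-2}$, and
\[
\E I^2=\tfrac2\pi\bar\sigma^2\log q^{-2}+O(1),\qquad\E g(T_1)^2=\tfrac2\pi\nu\log q^{-2}+O(1).
\]
\item $\|G^q_0\|_4\le C\alpha$ and $\|G_0^q-\Delta\cD_0/\sigma(y)\|_2\le C(1+\log(q^2N))/\sqrt N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For centred i.i.d.\ random variables $\chi_j$,
\begin{equation}\label{eq:four}
\E\Big(\frac1N\sum_j\chi_j\Big)^4\le\frac{3(\E\chi_1^2)^2}{N^2}+\frac{\E\chi_1^4}{N^3}.
\end{equation}

(i) The bound on $F_0$ follows from \eqref{eq:four}. Let $1/N\le s\le1$, and split $Y_t-Y_0$ into a centred drift part, a Brownian part and a centred counting part. The suprema of the first two over $[0,s]$ have norm at most $C\sqrt{s/N}$, by \eqref{eq:four} and the Burkholder--Davis--Gundy inequality.

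The number of harvests of $X^1$ in an interval of length $t\le1$ is non-zero with probability at most $\nu t$, so its first four moments are $O(t)$. By \eqref{eq:four}, increments of the counting part over a time $t\in[1/(2N),1]$ have norm at most $C\sqrt{t/N}$. Halve $[0,s]$ until the mesh is at most $1/N$. The largest increment at level $i$ has norm at most $C2^{i/4}\sqrt{2^{-i}s/N}$, which is summable in $i$. Between grid points, monotonicity of counting processes leaves an error of at most $C/N$. This bounds the oscillation of $Y$, and hence of $F$. For $s>1$, stationarity gives $\|\sup_{0\le t\le s}|Y_t|\|_4\le Cs^{1/4}/\sqrt N$. Finally, $|P-p-F|\le CY^2+CN^{3/4}Y^4$.

(ii) The drift term in \eqref{eq:Gamma} is bounded. Further, $\sum_{i\ge2}g(T_i)\le(T_2-T_1)^{-1/2}\#\{i:T_i\le1\}$. Both factors have all moments, since $f$ vanishes to infinite order at $0$. The other claims follow from the Burkholder--Davis--Gundy inequality, from $\int g^2=\frac2\pi\log q^{-2}+O(1)$, and from the fact that $T_1$ has density $\nu\Pro_{y_0}(H_y>s)=\nu+O(s)$.

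(iii) We have $\E g(T_1)^4\le Cq^{-2}$. So (ii) gives $\E\Gamma^2\le C\log N$ and $\E\Gamma^4\le CN$. By Hoeffding's inequality, $\|F_0-\varphi'(z)Y_0\|_4\le Ce^{-c\sqrt N}$, and the first claim follows from \eqref{eq:four}. Next, $\|P_0-p-F_0\|_2\le C/N$, so replacing $P$ by $F$ changes $\cD_0$ by $O(N^{-1/2})$ in $L^2$. By (i), changing the lower limit of integration costs at most $C\int_{1/N}^{q^2}s^{-3/2}\sqrt{s/N}\,ds$.
\end{proof}

\begin{lemma}\label{lem:vol}
For every admissible strategy and every $t\ge0$, the volume harvested in $(t,t+1]$ has conditional expectation at most $C$ given $\cM$.
\end{lemma}

\begin{proof}
Given $\cM$, $W$ is still a Brownian motion. By localization and Fatou's lemma, the conditional expectation is at most $\E[X^R_t|\cM]+\mu(y_1)$. Pathwise comparison with the uncontrolled stand gives $X^R\le X$. Since $\E_xX_t$ increases in $x$, we have $\E_{y_0}X_t\le\E X_\infty/\Pro(X_\infty\ge y_0)$, where $X_\infty$ has the stationary law of $X$.
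\end{proof}

\section{The Finite Market}\label{sec:main}

To leading order, information about the neighbours matters only through the forecast of $\cD_t$ that it provides.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold and let $y$ be an equilibrium threshold. As $N\to\infty$, uniformly over all information flows $\GG$,
\[
\varepsilon_N(\GG)=\frac{\nu\Delta^2}{4(\rho-p\mu(y))}\,\liminf_{T\to\infty}\frac1T\int_0^T\E\Big[\E[\cD_t|\cG_t]^2\Big]dt+o\Big(\frac{\log N}N\Big).
\]
\end{thm}

We first fix the scales. Choose $c_0\le1/4$, as small as Lemma \ref{lem:band} requires, such that $y^\pm=y\pm c_0$ satisfy $y^->y_0$. By Lemma \ref{lem:loss}, $\lambda(x)\ge c(x-y)^2$ on $[y_0,y^+]$. For $\theta\in(0,1/4)$ let
\[
r=2^{-k_*}c_0\in[\theta^{-2}\alpha,2\theta^{-2}\alpha)\quad(k_*\in\mathbb N),\qquad q=\alpha(\log N)^{1/4},\qquad G=G^q .
\]
The constants $C$ do not depend on $\theta$. We take $N$ large depending on $\theta$. The symbol $o(\cdot)$ refers to $N\to\infty$ with $\theta$ fixed, and is uniform in everything else. Note that
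\[
r=o(q),\qquad q/\sqrt N=o(\alpha^2),\qquad q|G|\le CN^{-1/4}.
\]
Let $\hat G$ be the optional projection of $G$ on $\GG$, let $\tilde G$ be $\hat G$ truncated at $\pm\kappa r$, and let $Q=\tilde G^2/(2\kappa)$. By Lemma \ref{lem:market}(iii), $\|\hat G_t\|_4\le C\alpha$ and
\begin{equation}\label{eq:EQ}
\nu\,\E Q_t=\frac{\nu\Delta^2}{4(\rho-p\mu(y))}\E\Big[\E[\cD_t|\cG_t]^2\Big]+O(\theta\alpha^2).
\end{equation}

Now consider one rotation, which starts at a stopping time $t_0$ and ends at a stopping time $\tau$ of finite mean. Let $(Z_t)_{t\ge t_0}$ be the uncontrolled stand started in $y_0$ at time $t_0$, continued beyond $\tau$. Within a rotation, $H_b$ denotes the time at which $Z$ first reaches $b$. We use the filtration $(\cF^W_t\vee\cM)$ and write $\E'$ for conditional expectation at $t_0$. Put
\[
\bar\tau=\tau\wedge H_{y^+},\quad\beta=Z_{\bar\tau}-y,\quad\Lambda=\E'\lambda(Z_{\bar\tau}),\quad\eta=H_{y-r},\quad\zeta=\eta+q^2,
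\]
and $B=\{\bar\tau\le H_{y+r}\le\zeta,\ \beta\ge-r\}$. The corrected profit of the rotation is
\[
\Psi(\tau)=(p+F_\tau)(Z_\tau-y_0)-K-\rho(\tau-t_0)+\Delta(A^F_\tau-A^F_{t_0})+A^Q_\tau-A^Q_{t_0}.
\]

We call a quantity \emph{negligible} if its modulus is at most $C\theta\Lambda+\E'\cE_{H_{y^-}}$. Here $\cE\ge0$ is an $\cM$-measurable process, the same for all rotations, with $\|\cE\|_\infty=o(1)$ and $\sup_t\E\cE_t\le C\theta\alpha^2$. The strong Markov property gives the following criterion.
\begin{itemize}
\item[(N)] Let $\Xi\ge0$ be a functional of the market and of the path of $Z$ from $H_{y^-}$ on, with $\|\Xi\|_\infty=o(1)$. Suppose that its mean is at most $C\theta\alpha^2$ whenever $Z$ is started in $y^-$ at a deterministic time, independently of the market. Then $\E'\Xi$ is negligible.
\end{itemize}

\begin{proposition}\label{prop}
If $Z_\tau\ge y_0$, then $\E'\Psi(\tau)\le\E'\Psi(\bar\tau)+o(1)\Lambda$. Up to a negligible quantity,
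\[
\E'\Psi(\bar\tau)=\E'[\beta G_\eta1_B]-\Lambda-\E'Q_{H_y}.
\]
\end{proposition}

The proof is given in Appendix \ref{app}. The owner chooses $t_0$, so the market need not be stationary at that time. His own noise nevertheless allows us to sum the errors. Below, $\sum_n$ runs over the rotations with $t_0=\tau_{n-1}\le T$, where $\tau_0=0$.

\begin{lemma}\label{lem:sum}
For every bounded $\cM$-measurable process $\cE\ge0$,
\[
\E\sum_n\E'\cE_{H_{y^-}}\le C(T+1)\sup_t\E\cE_t+C\|\cE\|_\infty\Big(1+\E\sum_n\Lambda_n\Big).
\]
\end{lemma}

\begin{proof}
If $t_0\in(i,i+1]$, Lemma \ref{lem:pass}(i) gives $\E'\cE_{H_{y^-}}\le C\int_0^\infty e^{-cs}\cE_{i+s}ds$, and this bound is $\cM$-measurable. By Lemma \ref{lem:vol}, the number of harvests in $(i,i+1]$ at a level of at least $y^-$ has bounded conditional mean given $\cM$. The rotations following such harvests give the first term. Every other rotation except the first follows one with $\lambda(Z_{\bar\tau})\ge c$. These give the second term.
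\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Reduction to rotations.} By Lemmas \ref{lem:market}(i) and \ref{lem:vol}, replacing $P$ by $p+F$ changes every reward by at most $C/N$. We use this price from now on. The reward of $R(y)$ is then $\rho+\nu\Delta\E F_0$. We may assume that the expected number of harvests up to each $T$ is finite, since otherwise the reward is $-\infty$.

Fix $T\ge1$. We shall end the rotation in progress at $T$ at a time $T'\ge T$, no later than the first time from $T$ on at which the stand is at least $y^+$. Then $\E(T'-T)=O(\sqrt T)$. Indeed, the passages of the stand from $y_0/2$ to $y_0$ are never interrupted. Their durations are i.i.d.\ with finite variance, and the expected number begun by time $T$ is $O(T)$. By Wald's identity for the squared durations, the longest has mean $O(\sqrt T)$. From any level above $y_0/2$, the mean time to reach $y^+$ is bounded.

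Summing the corrected profits and using Lemma \ref{lem:corr}, we find that the expected profit up to $T'$ is
\begin{equation}\label{eq:total}
(\rho+\nu\Delta\E F_0)T+\nu\int_0^T\E Q_t\,dt+\E\sum_n\Psi_n+O(\sqrt T).
\end{equation}

We need two further facts. First, $Q\le Cr^2$, so Lemma \ref{lem:pass}(i) gives
\begin{equation}\label{eq:QQ}
\E'Q_\eta=\E'Q_{H_y}+o(\alpha^2),\qquad\E'Q_\zeta=\E'Q_{H_y}+o(\alpha^2).
\end{equation}
Second, by independence, $\hat G$ is also the optional projection of $G$ on $\mathcal K_t=\cF^W_\infty\vee\cG_t$. All passage times of $Z$ are $\mathcal K_{t_0}$-measurable. In particular, $\eta$ and $\zeta$ are $\mathcal K$-stopping times.

\emph{Upper bound.} Let $R$ be admissible, and let $T'$ be the first time from $T$ on at which the uncontrolled continuation of the stand is at least $y$. The profit up to $T$ exceeds the profit up to $T'$ by at most $K$.

On $B$ we have $|\beta|\le r$. By Lemma \ref{lem:local} and (N), we may replace $G_\eta$ by $G_\zeta$ in Proposition \ref{prop}. The variable $\beta1_B1_{\{t_0\le T\}}$ is $\mathcal K_\zeta$-measurable, so under $\E\sum_n$ we may then replace $G_\zeta$ by $\hat G_\zeta$. On $B$,
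\[
\beta\hat G_\zeta\le(1-\sqrt\theta)\frac\kappa2\beta^2+(1+2\sqrt\theta)Q_\zeta+r|\hat G_\zeta-\tilde G_\zeta|,
\]
and $\kappa\beta^2/2\le(1+o(1))\lambda(Z_{\bar\tau})$. The last term is at most $C\hat G_\zeta^4/r^2$ and satisfies (N). So does $\theta Q_\zeta$. Proposition \ref{prop}, \eqref{eq:QQ} and Lemma \ref{lem:sum} now give
\[
\E\sum_n\Psi_n\le(C\theta-\sqrt\theta)\,\E\sum_n\Lambda_n+C\sqrt\theta\,\alpha^2T+o(1).
\]
For small $\theta$ the first term is not positive.

\emph{Lower bound.} In each rotation wait until $\eta$, put $\beta=\tilde G_\eta/\kappa\in[-r,r]$, and harvest at $H_{y+\beta}$. This strategy is admissible and has $\bar\tau=\tau$. Let $T'$ be its first harvest after $T$, which brings a bounded profit. Now $\beta1_B1_{\{t_0\le T\}}$ is $\mathcal K_\eta$-measurable, so under $\E\sum_n$ we may replace $G_\eta$ by $\hat G_\eta$. We have
\[
\beta\hat G_\eta\ge2Q_\eta,\qquad\lambda(y+\beta)=Q_\eta+o(\alpha^2),\qquad\E'1_{B^c}\le Cr/q=o(1),
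\]
the last by Lemma \ref{lem:pass}(ii). By \eqref{eq:QQ}, the three terms of Proposition \ref{prop} add up to at least $-o(\alpha^2)$. Further, $\theta\Lambda=\E'[\theta Q_\eta]+o(\alpha^2)$, and $\theta Q_\eta$ satisfies (N). Lemma \ref{lem:sum} gives $\E\sum_n\Psi_n\ge-C\theta\alpha^2T-o(1)$.

Insert both bounds into \eqref{eq:total}, divide by $T$ and let $T\to\infty$. By \eqref{eq:EQ}, the formula of the theorem holds with an error of at most $C\sqrt\theta\,\alpha^2$ for all large $N$. As $\theta$ is arbitrarily small, the proof is complete.
\end{proof}

\section{Computation and Comparison of Gains}\label{sec:comp}

We compare three kinds of information. Under $\GG^\delta$, $\delta\in[0,1]$, the owner knows at time $t$ the neighbours' stands up to time $t-\delta$. Under $\GG^{\rm dates}$ he knows from the outset all their harvest dates, past and future. Under $\GG^{\rm all}$ he knows $\cM$ from the outset. Put
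\[
C_*=\frac{\varphi'(z)^2\nu^2\Delta^4}{\pi^2(\rho-p\mu(y))}.
\]

\begin{thm}\label{thm:comp}
Let Assumption \ref{ass} hold and let $y$ be an equilibrium threshold. Up to errors $o(\log N/N)$, uniformly in $\delta\in[0,1]$,
\begin{align*}
\varepsilon_N(\GG^\delta)&=C_*\frac{\log(N\wedge\delta^{-1})}N,\\
\varepsilon_N(\GG^{\rm dates})&=\frac\pi2\,C_*\frac{\log N}N,\\
\varepsilon_N(\GG^{\rm all})&=\frac\pi2\Big(1+\frac{\bar\sigma^2}{\nu\Delta^2}\Big)C_*\frac{\log N}N .
\end{align*}
In particular, $\varepsilon_N(\GG^0)\sim C_*\log N/N$ if $\varphi'(z)\ne0$.
\end{thm}

\begin{proof}
In this proof we take $q=N^{-1/2}$ in \eqref{eq:Gamma}. Up to $O(N^{-1/2})$ in $L^2$, $\cD_0$ is $\varphi'(z)$ times the average of $N$ independent copies of $\Gamma$. Each of the three flows is stationary and is generated by separate information on each neighbour. Theorem \ref{thm:main} therefore gives
\begin{equation}\label{eq:single}
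\varepsilon_N(\GG)=\frac{\pi^2C_*}{4\nu\Delta^2N}\,\big\|\E[\Gamma|\cG_0]\big\|_2^2+o(\alpha^2).
\end{equation}

\emph{Perfect foresight.} We have $|\E[Ig(T_1)]|\le\|I\|_4\|g(T_1)\|_{4/3}\le C\sqrt{\log N}$. By Lemma \ref{lem:market}(ii), $\E\Gamma^2\sim\frac2\pi(\bar\sigma^2+\nu\Delta^2)\log N$, as required.

\emph{Harvest dates.} Let $(\cF^1_t)$ be the filtration of $X^1$ and $\mathbf T=(T_1,T_2,\dots)$. By Lemma \ref{lem:market}(ii), it suffices to show that $\|\E[I|\cF^1_0,\mathbf T]\|_2^2=o(\log N)$. Fix $t\in(0,1)$ and let $I_t$ be the part of $I$ over $[0,t]$. Then $\|I-I_t\|_2$ is bounded in $N$.

Let $\chi(t)$ be the total variation distance between the joint law of $((X^1_s)_{s\le t},\mathbf T)$ and the law under which these two are conditionally independent given $\cF^1_0$, with the same conditional marginals. It does not depend on $N$. Given $\cF^1_t$, on $\{T_1>t\}$, $\mathbf T$ is a renewal sequence with delay density $f_{X^1_t,y}(\cdot-t)$. Hence $\chi(t)\to0$ as $t\to0$, by Lemma \ref{lem:pass}(i).

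Put $\hat I=\E[I_t|\cF^1_0,\mathbf T]$. The product $I_t\hat I$ has mean $\E\hat I^2$ under the first law and mean zero under the second. Under both, its $L^2$-norm is at most $\|I_t\|_4^2\le C\log N$. By the Cauchy--Schwarz inequality, $\E\hat I^2\le C\chi(t)^{1/2}\log N$. Let $N\to\infty$ and then $t\to0$.

\emph{Delayed observation.} In \eqref{eq:Gamma} the drift term is bounded and $\E[I|\cG_0]=0$. The harvests that follow the first one after time $-\delta$ have conditional intensity at most $\sup u$. Thus
\[
\E[\Gamma|\cG_0]=-\Delta\psi(X^1_{-\delta})+O(1),\qquad\psi(x)=\int_0^1g(s)f_{x,y}(s+\delta)\,ds .
\]
For $x\le y^-$ we have $f_{x,y}\le\sup f_{y^-,y}$, so $\psi$ is bounded there. For $x\in(y^-,y)$ and $d=d(x,y)$, Lemma \ref{lem:pass}(ii) gives $\psi(x)=(1+O(d))\psi_0(d)+O(1)$, where
\begin{align*}
\psi_0(d)&=\sqrt{\frac2\pi}\int_0^\infty\Big(s\vee\frac1N\Big)^{-1/2}h_d(s+\delta)\,ds\\
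&=\frac1d\sqrt{\frac2\pi}\int_0^\infty\Big(v\vee\frac1{Nd^2}\Big)^{-1/2}h_1\Big(v+\frac\delta{d^2}\Big)dv .
\end{align*}
Let $\ell^2=\delta\vee N^{-1}$. We have $h_1(v)\le C(1+v)^{-3/2}$ and $\int v^{-1/2}h_1(v)dv=\sqrt{2/\pi}$. So the second form shows that $d\,\psi_0(d)$ is bounded and tends to $2/\pi$ as $d/\ell\to\infty$. The first form gives $\psi_0(d)\le\min(\sqrt N,Cd/\delta)$, which is at most $C/\ell$ for $d\le\ell$.

By \eqref{eq:stat}, $d(X^1_{-\delta},y)$ has density $2\nu d\,(1+O(d))$ near $0$. Therefore
\[
\E\psi(X^1_{-\delta})^2=\frac4{\pi^2}\,2\nu\log\frac1\ell+o(\log N)=\frac{4\nu}{\pi^2}\log(N\wedge\delta^{-1})+o(\log N),
\]
and \eqref{eq:single} gives the claim.
\end{proof}

\begin{remark}
For $\GG^0$ a nearly optimal deviation is explicit. On reaching $y-r$ at time $\eta$, shift the threshold by
\[
-\frac{2\varphi'(z)\Delta^2}{\pi\kappa N}\sum_{j=1}^N\bigg(\frac1{(y-X^j_\eta)\vee N^{-1/2}}-\E\frac1{(y-X^1_0)\vee N^{-1/2}}\bigg),
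\]
truncated at $\pm r$. By the last proof, at deterministic times this expression is within $o(\alpha)$ of $\hat G/\kappa$ in $L^2$. Changing $\beta$ to $\beta'\in[-r,r]$ alters the terms in the lower bound for Theorem \ref{thm:main} by at most $C|\beta'-\beta|(|\hat G_\eta|+r)$, which satisfies (N). So the rule gains at least $(C_*-C\theta)\log N/N$ for large $N$.
\end{remark}

\section{Example}\label{sec:ex}

The example of \cite{CNS} is the logistic model
\[
dX_t=X_t(a_1-a_2X_t)\,dt+\varsigma X_t\,dW_t,\qquad a_2,\varsigma>0,\quad2a_1>\varsigma^2 .
\]
Its stationary law is a Gamma law, and conditions 1 and 2 of Assumption \ref{ass} hold. Below a small level, $\log X$ dominates a Brownian motion with positive drift. So $H_b$ is bounded by a geometric number of passage times of that process and of exit times from a compact interval, which gives condition 3.

Let $\varphi$ be positive and $C^2$ with $\varphi'<0$. Since $\xi'(x)\to\infty$, each price has an optimal threshold. It is unique by the proof of Lemma \ref{lem:loss}, and hence continuous in the price. As $z(\cdot)$ is bounded and continuous, an equilibrium threshold exists. In this model the owner does not have to inspect any other forest.

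\begin{proposition}
In the logistic model with $\varphi$ as above, let $\GG^P$ be the filtration generated by the price. For every equilibrium threshold, $\varepsilon_N(\GG^P)\sim C_*\log N/N$.
\end{proposition}

\begin{proof}
Let $\Sigma_k(t)=\sum_j(X^j_t)^k$. As $\varphi$ is injective, $\Sigma_1$ is adapted to $\GG^P$. The continuous part of the covariation of $\Sigma_1$ and $\Sigma_k$ is $k\varsigma^2\int_0^t\Sigma_{k+1}(s)ds$. Taking right derivatives, we see by induction that every $\Sigma_k$ is adapted. By Newton's identities, the price reveals $X^1_t,\dots,X^N_t$ up to their order. By the Markov property, $\E[\cD_t|\cG^0_t]$ is a symmetric function of these states, so it equals $\E[\cD_t|\cG^P_t]$. Now apply Theorems \ref{thm:main} and \ref{thm:comp}.
\end{proof}

\appendix
\section{Analysing a Single Rotation}\label{app}

We prove Proposition \ref{prop}. Let $V=\Delta(F+A^F)$. For $y_0\le x<b\le y^+$, the value of waiting at time $t$ for the stand to grow from $x$ to $b$ is
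\[
w(t,x,b)=\int_0^\infty f_{x,b}(s)(V_{t+s}-V_t)\,ds,
\]
and we put $w(t,b,b)=0$. By Lemma \ref{lem:corr}, $|w|\le CN^{-1/4}$. We first expand $w$ in a small window and then bound it on dyadic bands around $y$. In the two lemmas, $q$ is a free parameter.

\begin{lemma}\label{lem:local}
Let $N^{-1/2}\le q\le1/2$, $b\in[y,y^+]$ and $x_0=(b-q)\vee y^-$. Then
\[
\Big\|\sup_{0\le t\le q^2}|G^q_t-G^q_0|\Big\|_4\le\frac C{\sqrt N},\qquad
\Big\|\sup_{\substack{0\le t\le q^2\\x_0\le x\le b}}\big|w(t,x,b)-\sigma(y)d(x,b)G^q_0\big|\Big\|_4\le\frac{Cq}{\sqrt N}.
\]
\end{lemma}

\begin{proof}
All norms are estimated by Minkowski's inequality and Lemma \ref{lem:market}(i). With $k(s)=s^{-3/2}1_{[q^2,1]}(s)$, the difference $G^q_t-G^q_0$ is a constant multiple of
\[
\int(k(s-t)-k(s))(F_s-F_0)\,ds-(F_t-F_0)\int k(s)\,ds .
\]
For $t\le q^2$ its modulus is at most $C\big(q^{-1}\omega(2q^2)+q^2\int_{q^2}^1s^{-5/2}\omega(s)ds+\omega(2)\big)$. This gives the first claim.

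For the second, note that $d=d(x,b)\le Cq$, that $\E_{x_0}H_b\le Cq$, and that $H_b$ is stochastically largest for $x=x_0$. Each of the following bounds is independent of $(t,x)$ and has norm at most $Cq/\sqrt N$.
\begin{itemize}
\item The part of $w$ coming from $A^F$ is at most $\Delta\int_0^\infty\Pro_{x_0}(H_b+q^2>s)|\dot A^F_s|\,ds$. Here $\|\dot A^F_s\|_4\le C/\sqrt N$ by Lemma \ref{lem:corr}.
\item In the part coming from $F$, the range $s>1$ contributes at most $2\Delta\int_1^\infty f_{x_0,b}(s)\omega(2s)\,ds$.
\item On $s\le1$, replacing $f_{x,b}$ by $h_d$ costs at most $Cq\,\omega(2)$, by Lemma \ref{lem:pass}(ii).
\item The range $s\le q^2$ then contributes at most $2\Delta\omega(2q^2)$.
\item On $[q^2,1]$, dropping the exponential factor of $h_d$ costs at most $Cq^3\int_{q^2}^1s^{-5/2}\omega(2s)\,ds$.
\end{itemize}
What remains is $\sigma(y)\,d\,G^q_t$, and the first claim completes the proof.
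\end{proof}

For $0\le j\le k\le k_*$ put $r_k=2^kr$, $b_k=y+r_k$ and
\[
w^*_{jk}=\sup\big\{|w(t,Z_t,b_j)|:\ t\le H_{b_j},\ Z_t\ge y-r_k\big\}.
\]

\begin{lemma}\label{lem:band}
Let $c_0$ be small enough, and let $Z$ start in $y^-$ at a deterministic time, independently of the market. Then $\|w^*_{jk}\|_4\le Cr_k\alpha$.
\end{lemma}

\begin{proof}
Take $q=2r_k$. The times in the supremum are covered by the windows $[s_i,s_i+q^2]$ with $s_i\le H_{b_j}$, where $s_1=H_{y-r_k}$ and $s_{i+1}=\inf\{t\ge s_i+q^2:Z_t\ge y-r_k\}$. By Lemma \ref{lem:pass}(ii), in each window $Z$ reaches $b_j$ with conditional probability at least $c-Cc_0$. This is at least $c/2$ for small $c_0$, so the expected number of windows is bounded.

The windows are independent of the stationary market. By Lemmas \ref{lem:local} and \ref{lem:market}(iii), given $Z$, the supremum over one window has fourth moment at most $C(q\alpha)^4$. Sum over the windows.
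\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
We return to $q=\alpha(\log N)^{1/4}$.

\emph{Waiting beyond $y^+$.} Let $\tilde p=p+N^{-1/4}$. By Lemma \ref{lem:corr} there is a constant $\tilde\rho=\rho-o(1)$ such that, on $\{\tau>H_{y^+}\}$,
\[
\Psi(\tau)-\Psi(\bar\tau)\le\tilde p(Z_\tau-y^+)-\tilde\rho(\tau-H_{y^+})+o(1).
\]
Since $\rho\xi'(y)=p$ and $\xi''(y)>0$, there is $\tilde y=y+o(1)$ with $\tilde\rho\xi'(\tilde y)=\tilde p$. Let $v$ be the $C^1$ function that equals $\tilde\rho\xi$ up to $\tilde y$ and is affine beyond. By Lemma \ref{lem:loss}, $\frac12\sigma^2v''+\mu v'\le\tilde\rho$ off $\tilde y$.

The function $v(x)-\tilde p(x-y_0)+K$ converges uniformly on $[y_0,\infty)$ to $\lambda(x\wedge y)$, which is non-negative and vanishes at $y^+$. So $\tilde p(Z_\tau-y^+)\le v(Z_\tau)-v(y^+)+o(1)$. Up to any $H_b$, $v(Z_t)-\tilde\rho t$ is the sum of a bounded supermartingale and a uniformly integrable martingale. By optional sampling and Fatou's lemma as $b\to\infty$,
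\[
\E'[\Psi(\tau)-\Psi(\bar\tau)]\le o(1)\,\E'1_{\{\tau>H_{y^+}\}}\le o(1)\Lambda .
\]

\emph{Decomposition of the profit.} By $\E'(\bar\tau-t_0)=\E'\xi(Z_{\bar\tau})$ and \eqref{eq:corr},
\[
\E'\Psi(\bar\tau)=\E'[V_{\bar\tau}-V_{H_y}]-\Lambda-\E'Q_{H_y}+\E'[\beta F_{\bar\tau}]+\E'[A^Q_{\bar\tau}-A^Q_{H_y}].
\]
The last two terms are negligible. For the first of them, $|F|\le\theta c_0$ gives
\[
|\beta F_{\bar\tau}|\le\theta\beta^2+\theta^{-1}\sup\{F_t^2:H_{y^-}\le t\le H_{y^+}\},
\]
and the supremum has mean at most $C/N$ in the setting of (N). For the second,
\[
\E'|\bar\tau-H_y|=\E'\big[\xi(Z_{\bar\tau\vee H_y})-\xi(Z_{\bar\tau\wedge H_y})\big]\le C\,\E'|\beta| .
\]
As $|\dot A^Q|\le Cr^2$, this term is at most $Cr^2\E'|\beta|\le Cr(\Lambda+r^2)$ in modulus.

It remains to treat $\E'[V_{\bar\tau}-V_{H_y}]$. Let $j$ be the least index with $\bar\tau\le H_{b_j}$. It is known at time $\bar\tau$, and the event $\{j\ge i\}$ is known at time $H_{b_{i-1}}$. Computing $\E'V_{H_{b_j}}$ in these two ways gives $\E'[V_{\bar\tau}-V_{H_y}]=\E'\Sigma$, where
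\[
\Sigma=w(H_y,y,b_0)+\sum_{i=1}^jw(H_{b_{i-1}},b_{i-1},b_i)-w(\bar\tau,Z_{\bar\tau},b_j).
\]
Let $k$ be the least index in $\{j,\dots,k_*\}$ with $\beta\ge-r_k$, and $k=\infty$ if there is none. Note that $B\subset\{k=0\}$.

\emph{Large deviations from the threshold.} Let $\varrho=\max(\sup_{t\le\bar\tau}Z_t-y,-\beta)$. Doob's inequality for the bounded submartingale $(S(Z_{t\wedge\bar\tau})-S(y))^+$ gives $\E'\varrho^2\le C\,\E'\beta^2\le C\Lambda$. On $\{k\ge1\}$ we have $r_{k\wedge k_*}\le2\varrho$.

The terms of $\Sigma$ are bounded by $w^*_{00}$, $w^*_{ii}$ and $w^*_{jk}$, respectively. If $k=\infty$, the last is instead at most $CN^{-1/4}\le\theta\varrho^2$. Hence, on $\{k\ge1\}$,
\[
|\Sigma|\le C\theta\varrho^2+2\Xi,\qquad\Xi=\sum_{0\le i\le l\le k_*}(w^*_{il}-\theta r_l^2)^+ .
\]
We have $\Xi\le C(\log N)^2N^{-1/4}$. In the setting of (N), Lemma \ref{lem:band} gives
\[
\E\Xi\le\sum_{i\le l}\frac{\E(w^*_{il})^4}{(\theta r_l^2)^3}\le\frac{C\alpha^4}{\theta^3}\sum_{l\ge0}\frac{l+1}{r_l^2}\le\frac{C\alpha^4}{\theta^3r^2}\le C\theta\alpha^2 .
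\]
So $\E'[\Sigma1_{\{k\ge1\}}]$ is negligible.

\emph{Small deviations from the threshold.} On $\{k=0\}\setminus B$ we have $|\Sigma|\le2w^*_{00}1_{\{H_{b_0}>\zeta\}}$. In the setting of (N), the event $\{H_{b_0}>\zeta\}$ has probability at most $Cr/q$ by Lemma \ref{lem:pass}(ii). By H\"older's inequality, the bound has mean at most $Cr\alpha(r/q)^{3/4}=o(\alpha^2)$.

On $B$, both $H_y$ and $\bar\tau$ lie in $[\eta,\eta+q^2]$, and both $y$ and $Z_{\bar\tau}$ lie in $[b_0-q,b_0]$. Moreover, $\sigma(y)\big(d(y,b_0)-d(Z_{\bar\tau},b_0)\big)=\beta+O(r^2)$. So $|\Sigma-\beta G_\eta|$ is at most $Cr^2|G_\eta|$ plus twice the second supremum of Lemma \ref{lem:local}, taken for $b=b_0$ and shifted to time $\eta$. This bound is at most $CN^{-1/4}$. In the setting of (N), its mean is at most $Cr^2\alpha+Cq/\sqrt N=o(\alpha^2)$.

Thus $\E'\Sigma-\E'[\beta G_\eta1_B]$ is negligible, which proves the proposition.
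\end{proof}

\end{document}
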